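# On Learning Bounded-Width Branching Programs That Count Modulo One Prime

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we carry distribution-free learning of branching programs from width 2 to every constant width, under one algebraic condition. A program is *$p$-periodic* if all cycles of all products of its transitions have length a power of the prime $p$. Every width-2 program is 2-periodic. We first show that $p$-periodic programs of width $w$ and length $l$ are learnable from random examples, under any distribution, in time $l^{O(l^{1-1/(w-1)})}$. The case $w=2$ is the learnability theorem of Ergün, Ravi Kumar and Rubinfeld. We then show that 2-periodic oblivious width-3 programs of any polynomial length on $n$ variables are learnable in time $2^{\tilde O(\sqrt n)}$. Finally, we return to width 2. We give a tradeoff between time and sample size, show that it is nearly optimal if parity with low noise is hard, and prove that proper learning is NP-hard.

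## 1 Introduction

Few classes of finite automata are known to be learnable from random examples under arbitrary distributions. Ergün, Ravi Kumar and Rubinfeld [15] asked how the difficulty of the problem depends on *width*. Their automata read $x_1,\dots,x_l$ in order, have $w$ states at each stage, and may use different transitions at different stages. Their main theorem is that width 2 is learnable in polynomial time. They also showed that width 3 is as hard as DNF, and left the complexity of widths 3 and 4 open.

In this paper, we isolate a property that width-2 automata have automatically, and show that it gives a learning algorithm at every width. The automaton may merge states freely, but it may count modulo the powers of only one prime $p$. We call such automata *$p$-periodic*. At width 3, this allows 23 of the 27 possible transition maps, including all those used in the reduction from DNF. At larger widths, it allows arbitrary cascades of width-2 automata.

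Our main result (Theorem 6) is that, for fixed $w$, these automata are learnable under any distribution in time

$$l^{\,O(l^{\,1-1/(w-1)})}.$$

This is polynomial for $w=2$, is $2^{\tilde O(\sqrt l)}$ for $w=3$, and is $2^{\tilde O(l^{2/3})}$ for $w=4$. We know of no earlier $2^{o(l)}$ algorithm for 2-periodic automata of any width $w\ge3$. The algorithm need not know the order of the variables. At width 3 we can also let the program reread its input polynomially many times (Theorem 8).

There is evidence that neither the superpolynomial time nor the algebraic condition can be removed. Polynomial time at width 3 would learn DNF. A bound of our form for *all* width-3 automata would give a new attack on a candidate weak pseudorandom function (Section 5.2).

We also study two questions about width 2 itself. Although $O(l)$ examples suffice with unlimited time, the algorithm of [15] is guaranteed to work only with $O(l^2)$.¹ We show that $O(l^2/b)$ examples suffice in time $l^{O(b)}$. We also show that polynomial time requires $\Omega(l^2/\log^2 l)$ examples, under a standard assumption on learning parity with noise (LPN). Lastly, [15] asks whether width-2 automata are properly learnable under arbitrary distributions. In the model of that paper, they are not, unless NP = RP.

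¹ The proof of Theorem 4 in [15] counts $2^{O(l)}$ hypotheses. A hypothesis there may contain $\Theta(l)$ unrelated linear functions, so the count should be $2^{O(l^2)}$. The theorem itself is unaffected.

## 2 Related Work

Bshouty, Tamon and Wilson [10] learn *strict* width-2 programs, which may read variables repeatedly and in any order. Their algorithm is proper for that larger class, but its output need not be an automaton in the sense of [15]. Bergadano et al. [3] allow a bounded number of sinks. Gavaldà and Thérien [17] place such results in the setting of programs over monoids. The classes that these papers learn without membership queries are representable by decision lists of polynomials of constant degree over a finite field. Width-3 automata can require degree $\sqrt l$ (Section 5.2).

A second line of work uses real polynomials. It learns DNF in time $2^{\tilde O(n^{1/3})}$ [21]. Together with the approximate degree bound of [1], it learns *counter-free* automata of constant width in time $2^{\tilde O(\sqrt l)}$. On those subclasses it can be faster than our algorithm, but it fails in the presence of a long parity. Algorithms based on noisy parity techniques [20, 16] need the target to correlate with a linear phase, which already fails for the inner product function. Hellerstein and Servedio [18] learn $s$-sparse polynomials over $\mathbb F_2$ in time $n^{O(\sqrt{n\log s})}$. Theorem 8 extends their bound for polynomial $s$ to a larger class.

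Our algorithm is Rivest's decision list algorithm [24] combined with linear algebra, in the manner of [19, 10, 17]. Cryptographers know the search for a low-degree annihilator as an algebraic attack [11, 7]. Our contribution is the degree bound that makes the algorithm succeed. Its proof uses the low-degree representation of programs over $p$-groups [2]. It tracks images of the state set, as in the holonomy decomposition [14]. Merging stages are also used to reduce width in [22], there under random restrictions. Section 5.1 uses the frequent literal argument of [9].

Gaps between statistical and computational sample size were shown for other classes in [13, 25]. Our lower bound uses the connection between learning and pseudorandomness from [4]. It also uses the familiar device of feeding pseudorandom bits back as LPN noise (see, e.g., [26]).

## 3 Definitions

Let $Q$ be a set of $w\ge2$ states. Maps from $Q$ to $Q$ are composed from left to right, and $Sg$ denotes the image of $S\subseteq Q$ under $g$. A map that is not a permutation is *merging*.

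A *program* of width $w$ and length $l$ on inputs $x\in\{0,1\}^n$ consists of a start state, a set of accepting states, and *stages* $t_1,\dots,t_l$. Each $t_i(x)$ is a map from $Q$ to $Q$. The program accepts $x$ if $t_1(x)\cdots t_l(x)$ takes the start state to an accepting state. It is *oblivious* if each stage depends on one variable. It is an *automaton* if $n=l$ and $t_i$ depends only on $x_i$.

Learning means PAC learning from random examples under an arbitrary distribution, with error $\epsilon$ and failure probability $\delta$. We use Occam's razor [5]: an algorithm that always returns a consistent hypothesis from a fixed finite class $\mathcal H$ learns from $(\ln|\mathcal H|+\ln(1/\delta))/\epsilon$ examples. We write $\log$ for the logarithm to base 2.

### 3.1 Periodic Automata

Let $M$ be the monoid of all products of maps $t_i(x)$, taken in any order and including the identity. The program is *$p$-periodic* if every cycle of every $g\in M$ has length in $\{1,p,p^2,\dots\}$. The learner is not given $M$. It is enough that the target function have some $p$-periodic program. Here are three examples.

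- Every width-2 program is 2-periodic.
- At width 3, a product containing a merging map has no 3-cycle. Hence a program is 2-periodic if it uses only the 21 merging maps, the identity, and one fixed transposition.
- A *cascade* runs $d$ width-2 automata together, and lets the transitions of each depend on the current states of the earlier ones. It has width $2^d$ and is 2-periodic, since each added component multiplies the length of a cycle by 1 or 2.

If $p>w$, then all cycles have length 1 and the program is also 2-periodic. We therefore assume $p\le w$.

### 3.2 Degrees and Cuts

Polynomials are multilinear and over $\mathbb F_p$. Let $X$ be a nonempty set of inputs. A function $g$ from $X$ to a finite set has *degree at most $d$ on $X$* if, for each value $\gamma$, the indicator of $g(x)=\gamma$ agrees on $X$ with a polynomial of degree at most $d$. Any function of $g_1,\dots,g_r$ has degree at most the sum of their degrees. A stage of an oblivious program has degree at most 1.

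A *cut of $X$ of cost $D$* is a **nonempty** set of the form $\{x\in X:q(x)\ne0\}$ with $\deg q\le D$. The costs of successive cuts add, since we can multiply their polynomials. A function of degree $d$ can be fixed, to any value that it takes on $X$, by a cut of cost $d$.

## 4 Width-$w$ Automata

In this section we prove the main theorem. We give the algorithm first, and then bound the degree that it needs.

### 4.1 The Distribution-Free Algorithm

The algorithm in Figure 1 takes a labeled sample $E$ and a degree $D$. It repeatedly finds a cut of the remaining examples on which the label is constant.

```
Learn_periodic(E, D)
  h = the empty list
  while E is not empty do
    find a bit c and a polynomial q of degree at most D such that
      q vanishes on all examples of E labeled 1-c, but not on all of E
    append the rule "if q(x) ≠ 0, output c" to h
    delete from E the examples with q(x) ≠ 0
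  return h, with default output 0
```

Figure 1: Learning $p$-Periodic Programs

The search is linear algebra. For each $c$, compute a basis of the polynomials of degree at most $D$ that vanish on the examples labeled $1-c$. Then evaluate each basis element on the other examples.

### 4.2 Correctness of the Algorithm

We must show that *every* nonempty set of inputs has a cheap cut on which the target is constant. The plan is to divide the program into blocks, and to cut until each block is constant or has its image inside a fixed set of $k$ states. Between these sets the program behaves as if it had width $k$. One more cut lowers $k$ by one, at a cost that does not depend on the number of blocks.

Fix a $p$-periodic program with monoid $M$. We begin with stretches in which no states merge. In the next two claims, $S_0,\dots,S_r$ are $k$-element subsets of $Q$, and $g_1,\dots,g_r:X\to M$ have degree at most $d$ on $X$. We assume that

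$$S_{j-1}\,g_j(x)=S_j\qquad\text{for all }j\text{ and all }x\in X.$$

Let $\pi(x):S_0\to S_r$ be the bijection induced by $g_1(x)\cdots g_r(x)$.

**Claim 1** *If $S_r=S_0$, then each entry of the permutation matrix of $\pi(x)$ has degree at most $(k-1)d$ on $X$.*

**Proof:** Let $H$ consist of the restrictions to $S_0$ of the maps $g\in M$ with $S_0g=S_0$. This is a group of permutations. All cycles of its elements have length a power of $p$, so $H$ is a $p$-group.

Fix $x^*\in X$. Let $\alpha_j:S_0\to S_j$ be induced by $g_1(x^*)\cdots g_j(x^*)$, and let $\beta_j:S_j\to S_0$ be induced by $g_{j+1}(x^*)\cdots g_r(x^*)$. Then $\alpha_j\beta_j=\alpha_r\in H$, and therefore

$$h_j(x):=\alpha_{j-1}\,g_j(x)\,\alpha_j^{-1}=\bigl(\alpha_{j-1}\,g_j(x)\,\beta_j\bigr)\alpha_r^{-1}\in H.$$

The product telescopes, giving $\pi(x)=h_1(x)\cdots h_r(x)\,\alpha_r$.

Write the permutation matrix of $h_j(x)$ over $\mathbb F_p$ as $I+N_j(x)$. The entries of $N_j$ are functions of $g_j$, so they have degree at most $d$. A $p$-group of $k\times k$ matrices over $\mathbb F_p$ is upper unitriangular in a suitable basis. Hence any product of $k$ of the matrices $N_j(x)$ is zero. When we expand $\prod_j(I+N_j(x))$, only terms with at most $k-1$ factors $N_j$ remain. Multiplying by the constant matrix of $\alpha_r$ does not raise the degree. □

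**Claim 2** *Whether or not $S_r=S_0$, the function $\pi$ has degree at most $w^22^wd$ on $X$.*

**Proof:** Follow the sequence $S_0,S_1,\dots$ up to the last occurrence of $S_0$. Claim 1 applies to this part, which may be empty. Take one more step, and repeat from the set reached. No set begins two parts. So there are at most $2^w$ parts, each followed by at most one single step.

Multiplying their matrices, we see that each entry of the matrix of $\pi$ has degree at most $2^w((k-1)d+d)=k2^wd$. The indicator that $\pi$ equals a given bijection is a product of $k$ entries. □

Call $g:X\to M$ *$k$-confined on $X$* if either $g$ is constant on $X$, or there is one $k$-element set $S$ with $Qg(x)\subseteq S$ for all $x\in X$. Every function is $w$-confined, and a 1-confined function is constant. Confinement is preserved when $X$ shrinks. Put $C=w^22^w+1$.

**Lemma 3** *Let $2\le k\le w$. Suppose $g_1,\dots,g_r:X\to M$ are $k$-confined and have degree at most $d$ on $X$. Then $X$ has a cut of cost $Cd$ on which $g_1\cdots g_r$ is $(k-1)$-confined.*

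**Proof:** If all the $g_j$ are constant, there is nothing to prove. Otherwise let $g_i$ be the first one that is not. We define $k$-element sets $S_i,\dots,S_r$. If $g_j$ is not constant, let $S_j$ be a set confining it. If $g_j$ is constant, let $S_j$ be any $k$-element set containing $S_{j-1}g_j$. For every $x\in X$ we then have

$$Qg_i(x)\subseteq S_i,\qquad S_{j-1}g_j(x)\subseteq S_j\quad(j>i).$$

Let $h>i$ be the largest index such that $g_h(x^*)$ is not injective on $S_{h-1}$ for some $x^*\in X$. If there is no such index, let $h=i$ and choose any $x^*\in X$.

For every $j>h$ and every $x\in X$, the map $g_j(x)$ is a bijection from $S_{j-1}$ to $S_j$. By Claim 2, the bijection $\pi(x):S_h\to S_r$ induced by $g_{h+1}(x)\cdots g_r(x)$ has degree at most $(C-1)d$. So

$$X'=\{x\in X: g_h(x)=g_h(x^*),\ \pi(x)=\pi(x^*)\}$$

is a cut of cost $Cd$. It is nonempty because it contains $x^*$.

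If $h=i$, then $g_1,\dots,g_i$ and $\pi$ are constant on $X'$, and so is the whole product. If $h>i$, then for all $x\in X'$ the image of the product lies in the fixed set $S_{h-1}\,g_h(x^*)\,\pi(x^*)$. This set has at most $k-1$ elements. □

**Lemma 4** *Suppose each stage has degree at most $e$ on $X$, and let $L=\lceil l^{1/(w-1)}\rceil$. Then $X$ has a cut of cost $(w-1)CL^{w-2}e$ on which $t_1\cdots t_l$ is constant.*

**Proof:** We prove the following for $j=1,\dots,w-1$ by induction. On any nonempty subset of $X$, a product of at most $L^j$ consecutive stages can be made $(w-j)$-confined by a cut of cost $jCL^{j-1}e$.

For $j=1$, apply Lemma 3 to the individual stages, with $k=w$.

For $j>1$, divide the product into at most $L$ blocks of at most $L^{j-1}$ stages. Apply the induction hypothesis to the blocks one after another, each time inside the previous cut. This costs at most $L\cdot(j-1)CL^{j-2}e$ and leaves every block $(w-j+1)$-confined. Each block has degree at most $L^{j-1}e$. Lemma 3 now completes the step at a further cost of $CL^{j-1}e$.

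Since $L^{w-1}\ge l$, the case $j=w-1$ proves the lemma. □

**Lemma 5** *Suppose every nonempty set of inputs has a cut of cost $D$ on which the target is constant. Let $B=\sum_{i\le D}\binom ni$. Then* **Learn_periodic** *learns the target from $O((B^2\log p+\log(1/\delta))/\epsilon)$ examples, in time polynomial in this number and $n$.*

**Proof:** Applying the assumption to the remaining examples shows that each search succeeds. The resulting list is consistent with the sample.

Let $q_i$ be the $i$-th polynomial found, and let $x^{(i)}$ be an example that it deletes. Then $q_i(x^{(i)})\neq0$, while $q_i(x^{(j)})=0$ for $j>i$. So the $q_i$ are linearly independent, and there are at most $B$ rules. There are at most $(2p^B+1)^B$ such lists, and Occam's razor applies. □

Lemmas 4 and 5, with $e=1$, give our main result.

**Theorem 6** *Let $p$ be a prime and $w\ge2$. The $p$-periodic automata of width $w$ and length $l$ are learnable under any distribution in time $\mathrm{poly}(l^D,1/\epsilon,\log(1/\delta))$, where*

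$$D=(w-1)(w^22^w+1)\,\lceil l^{1/(w-1)}\rceil^{\,w-2}=2^{O(w)}\,l^{\,1-1/(w-1)}.$$

The learner need not know $p$. It can try every prime up to $w$ and keep any run that explains the sample.

### 4.3 Larger Alphabets and Other Extensions

Fix $w$. The proof used only the degree of the stages. So the variables may be read repeatedly and in an unknown order, and the $w$ states of a stage may query different variables. Then $e\le w$, and the time for $n$ variables is $n^{O(l^{1-1/(w-1)})}$.

For an alphabet of size $m$, encode each letter by $m$ indicator bits. Stages have degree 1 on valid encodings, so the time is $(ml)^{O(l^{1-1/(w-1)})}$.

The algebraic condition may also fail at many stages.

**Corollary 7** *Fix $w$ and $p$. Consider width-$w$ automata with at most $r$ arbitrary stages, such that each of the remaining stretches is $p$-periodic. They are learnable as in Theorem 6 with $D=O\bigl((r+1)^{1/(w-1)}\,l^{1-1/(w-1)}\bigr)$. If $r=o(l)$, the time is $2^{o(l)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

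**Proof:** Fix the arbitrary stages at total cost $r$, and apply Lemma 4 to each of the at most $r+1$ stretches. The bound on $D$ follows from the concavity of $z^{1-1/(w-1)}$ and from $r\le l$. If $r=o(l)$, then $D=o(l)$, so $B=2^{o(l)}$ in Lemma 5. □

## 5 Width-3 Automata

In this section we show that at width 3 the length of the program hardly matters. We then discuss the limits of Theorem 6.

### 5.1 Programs of Arbitrary Length

Oblivious 2-periodic width-3 programs of polynomial length compute all polynomial-size DNF, by the construction in [15].

They also compute all sparse polynomials over $\mathbb F_2$. Keep a bit in states 1 and 2, and read the literals of a disjunction three times. A true literal sends 1 to 3 in the first pass, 2 to 1 in the second, and 3 to 2 in the third. All other transitions leave the state alone. The effect is to flip the bit exactly when the disjunction is true, and a monomial is the complement of a disjunction.

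**Theorem 8** *Oblivious 2-periodic width-3 programs of length $l\ge2$ on $n$ variables are learnable under any distribution in time $\mathrm{poly}(n^{\sqrt{n\log l}},1/\epsilon,\log(1/\delta))$.*

**Proof:** Two different transpositions generate a 3-cycle. So all permutations used by the program lie in $\{\mathrm{id},\tau\}$ for one transposition $\tau$. Add a merging stage 0 that sends every state to the start state. Let $X$ be a nonempty set of inputs, and let $d=\lceil\sqrt{n\log l}\,\rceil$.

For $0\le i\le j\le l$, let $T_{ij}(x)$ indicate that $t_{i+1}(x),\dots,t_j(x)$ are all permutations. Each $T_{ij}$ is a conjunction of literals or is zero. Call it *long* if it is not identically zero on $X$ and more than $d$ of its literals are nonconstant on $X$.

As long as there are long conjunctions, some nonconstant literal occurs in at least a $d/(2n)$ fraction of them. Replace $X$ by the cut, of cost 1, on which this literal is false. Those conjunctions become zero, and no new one becomes long. After $O((n/d)\log l)=O(d)$ such cuts, every $T_{ij}$ has degree at most $d$ on $X$.

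For each merging map $g$, fix a two-element set $S_g\supseteq Qg$. Define

$$S_j(x)=S_{t_i(x)}\,t_{i+1}(x)\cdots t_j(x),$$

where $i\le j$ is the last stage that is merging on $x$. The indicator that this stage is $i$ and applies $g$ is the product of $T_{ij}$ with the indicator of $t_i(x)=g$. When $T_{ij}(x)=1$, the product $t_{i+1}\cdots t_j$ is determined by the parity of the number of $\tau$'s among these stages. That parity is an affine function of $x$. Summing over $i$ and $g$ shows that $S_j$ has degree at most $d+2$ on $X$.

The map $t_j(x)$ always takes $S_{j-1}(x)$ into $S_j(x)$. Number the two elements of each $S_j(x)$ in increasing order. This gives a program of width 2 whose stages have degree $O(d)$ on $X$. It is 2-periodic, so Lemma 4 with $w=2$ makes its product constant at cost $O(d)$. A further cut of cost $d+2$ fixes $S_l(x)$, and with it the final state of the original program. The total cost is $O(d)$, and Lemma 5 applies. □

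### 5.2 Relation to DNF and to Pseudorandom Functions

The reduction from DNF in [15] produces 2-periodic automata. Thus a polynomial bound at width 3 would contradict the random $k$-SAT assumption of [12].

The order $\sqrt l$ in Lemma 4 is optimal at width 3. Let $f$ be an OR of $t$ disjoint ANDs of $t$ variables, so that $l=t^2$. Then $f=0$ within distance $t-1$ of the all-zero string, and $f=1$ within distance $t-1$ of the all-one string. A nonzero polynomial of degree below $t$ is nonzero somewhere in the first ball, namely at the indicator vector of a minimal monomial. Complementing the variables gives the same for the second ball. So $f$ is not constant on any cut of $\{0,1\}^l$ of cost below $t$.

Two primes appear to make the problem much harder. Boneh et al. [6] propose the weak pseudorandom function

$$F_a(x)=\bigl((a\cdot x \bmod 2)+(a\cdot x\bmod 3)\bigr)\bmod 2,\qquad a,x\in\{0,1\}^n.$$

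A width-3 automaton computes $F_a(x)$ from the string $xx$. It counts modulo 3 on the first copy, reduces its state modulo 2, and counts modulo 2 on the second copy. Learning all width-3 automata in time $2^{O(l^{1-c})}$, for a constant $c>0$, would therefore break this function in time $2^{O(n^{1-c})}$. We know of no such attack.

## 6 Width-2 Automata

In this section we study the sample size and the form of the hypothesis at width 2. We identify the two states with $\mathbb F_2$.

### 6.1 Trading Time for Examples

By modifying the last stage, we may assume that the output is the final state. Add a stage 0 that reads $x_0=1$ and sends both states to the start state. An input *satisfies* the literal $(i,c)$ if $x_i=c$. The literal is *merging* if stage $i$ merges on $c$.

On its non-merging letters, stage $j$ adds an affine function of $x_j$ to the state. Hence there are bits $a_j$ and $\kappa_{i,c}$ such that

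$$f(x)=\kappa_{i,c}+\sum_{j>i}a_jx_j,\tag{1}$$

where $(i,c)$ is the last merging literal satisfied by $x$. The algorithm of [15] solves for the $a_j$ anew at each merging literal. We guess $b$ merging literals at a time and let them share a solution.

**Theorem 9** *For $1\le b\le l$, width-2 automata are learnable under any distribution from $O((l^2/b+\log(1/\delta))/\epsilon)$ examples, in time $l^{O(b)}\,\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

**Proof:** A *rule* consists of a set $R$ of literals, bits $\kappa_{i,c}$ for $(i,c)\in R$, and bits $a_1,\dots,a_l$. It applies to $x$ if $x$ satisfies a literal in $R$. It then outputs the right side of (1) for the last such literal.

Call a literal *live* if some remaining example satisfies it. We search over the sets $R$ of live literals such that either $|R|=b$, or $|R|<b$ and $(0,1)\in R$. For each $R$, Gaussian elimination decides whether some rule with this set is correct on all remaining examples to which it applies. We append one such rule to our list, delete those examples, and repeat until none remain.

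The search always succeeds. Let $R$ consist of the last $b$ live merging literals of the target, breaking ties arbitrarily. If there are fewer than $b$, take all of them, which includes $(0,1)$. If a remaining example satisfies a literal in $R$, then its last merging literal is also in $R$. So the coefficients in (1) give a correct rule.

Every round but the last makes $b$ live literals cease to be live. There are thus at most $2l/b+1$ rules, each described by $O(l)$ bits. Occam's razor finishes the proof. □

### 6.2 Required Sample Size

The problem $\mathrm{LPN}(k,\eta)$ is to distinguish uniformly random pairs from pairs $(y,\langle a,y\rangle+e)$. Here $a\in\mathbb F_2^k$ is a uniform secret, each $y$ is uniform, and each $e$ is independently 1 with probability $\eta$. Guessing $k$ noiseless examples solves it in time $2^{O(\eta k)}\mathrm{poly}(k)$ for small $\eta$. It is conjectured to be hard for polynomial time even at $\eta=\log^2k/k$ (see [8]).

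We first convert independent noise into noise that affects a whole group of examples at once. Write $t$ examples as $(Y,v)$, where $Y$ is a $t\times k$ matrix.

**Claim 10** *Let $t\ge1$ and $t\eta\le1/16$. There is a randomized transformation of $t$ examples that takes uniform examples to uniform examples, and takes LPN examples with secret $a$ to $(Y',Y'a+uz)$. Here $Y'$ and $z\in\mathbb F_2^t$ are uniform, $u$ is a bit with $\Pr[u=1]=1/8$, and $a,Y',z,u$ are independent.*

**Proof:** Choose a uniform invertible $t\times t$ matrix $R$ and form $(RY,Rv)$. If $v=Ya+e$, the new noise is $Re$. The matrix $RY$ is uniform for every value of $(a,R,e)$.

The vector $Re$ is zero with probability $(1-\eta)^t$, and is otherwise a uniform nonzero vector. Equivalently, it is a uniform vector with probability

$$\rho=\frac{1-(1-\eta)^t}{1-2^{-t}}\le2t\eta\le\frac18,$$

and is zero otherwise. Now add a fresh uniform vector to the labels with probability $\theta$, where $(1-\rho)(1-\theta)=7/8$. This gives the required noise. Both steps preserve uniform examples. □

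The transformation can be carried out in polynomial time up to an exponentially small error, which we absorb in the negligible terms below.

Let $n$ and $\lambda$ be powers of two, with $n$ large and $1\le\lambda\le n/\log^4n$. Put $N=n^2/(32\lambda)$, and let $J$ be the least integer with $4^{-J}N\le n/4$. Set $k_J=n$, and for $0\le j<J$ set

$$k_j=\frac n{2^j},\qquad \mu_j=\frac{4^{-j}N}{k_j}=\frac{k_j}{32\lambda}.$$

By the minimality of $J$, we have $2^j<2\sqrt{N/n}$ for $j<J$. It follows that $J\le\log n$, $k_j\ge\sqrt n$ and $\mu_j\ge(\log^2n)/12$.

A *point* is a string $(y_J,i_{J-1},y_{J-1},\dots,i_0,y_0)$. Its fields $y_j\in\mathbb F_2^{k_j}$ and $i_j\in\{1,\dots,k_j\}$ are uniform and independent, and $i_j$ is written as $k_j$ indicator bits. Its length is at most $5n$.

To choose a target, pick uniform vectors $a_j\in\mathbb F_2^{k_j}$, and independent bits $u_j(i)$ that equal 1 with probability $1/8$. The target is $f_0$, where

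$$f_J=\langle a_J,y_J\rangle,\qquad f_j=\langle a_j,y_j\rangle+u_j(i_j)\,f_{j+1}\quad(j<J).\tag{2}$$

A width-2 automaton computes $f_0$. While reading $y_j$, it adds $\langle a_j,y_j\rangle$ to its state. On reading a 1 in position $i$ of the field $i_j$, it resets its state to 0 if $u_j(i)=0$.

Call a point *$j$-active* if $u_0(i_0)=\dots=u_{j-1}(i_{j-1})=1$. The value of $f_j$ affects the label only at $j$-active points. For $j<J$, a *$j$-group* is the set of $j$-active points with a given value of $i_j$.

**Claim 11** *Draw a target and $N$ independent points. With probability $1-n^{-\omega(1)}$, every $j$-group has at most $2\mu_j$ points for each $j<J$, and at most $n/2$ points are $J$-active.*

**Proof:** A sum of independent bits with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. So each $u_j$ has at most $k_j/4$ ones, except with probability $e^{-k_j/24}$. Fix such $u_j$'s. Each point is then $j$-active with probability at most $4^{-j}$, independently of the others. The expected size of a $j$-group is at most $\mu_j$, and the expected number of $J$-active points is at most $n/4$. Apply the same inequality, and take a union bound over the at most $2n$ groups. □

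**Theorem 12** *Suppose width-2 automata of some length $l$, with $5n\le l\le 10n$, are learnable with $\epsilon=\delta=1/8$ from fewer than $n^2/(32\lambda)$ examples. Let $T$ bound the time for learning and for evaluating the hypothesis. Then for some $k$ with $\sqrt n\le k\le n$, the problem $\mathrm{LPN}(k,\lambda/k)$ can be solved with advantage $\Omega(1/\log n)$ in time $O(T)+\mathrm{poly}(n)$.*

**Proof:** Pad the points with zeros to length $l$. Consider the following test on $N$ labeled points. Run the learner on the first $N-1$, and accept if its hypothesis predicts the last label. If the time bound is exceeded, predict 0. With the true labels, the test accepts with probability at least $3/4$.

For $0\le j\le J$, let $H_j$ be the following experiment. Replace $f_j$ at each point by a fresh random bit, and then compute $f_{j-1},\dots,f_0$ by (2). In $H_0$, the test accepts with probability $1/2$.

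The experiment $H_J$ is within statistical distance $n^{-\omega(1)}$ of the true one. Indeed, by Claim 11 we may assume that at most $n/2$ points are $J$-active. Their vectors $y_J$ are linearly independent except with probability $2^{-n/2}$. In that case their values $\langle a_J,y_J\rangle$ are independent uniform bits. Consequently, for some $j<J$, the test distinguishes $H_{j+1}$ from $H_j$ with advantage at least $1/(5J)$.

Put $k=k_j$ and $\eta=\lambda/k=1/(32\mu_j)$. Given an $\mathrm{LPN}(k,\eta)$ oracle, proceed as follows.

1. Choose $a_0,\dots,a_{j-1}$ and $u_0,\dots,u_{j-1}$. Choose all fields of the $N$ points, except for $y_j$ at the $j$-active points.
2. Give up if some $j$-group has more than $2\mu_j$ points.
3. For each nonempty $j$-group, of size $t$, draw $t$ oracle examples. Apply Claim 10, which is allowed because $t\eta\le1/16$. Use the results as the values of $y_j$ and $f_j$ on that group.
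4. Compute the labels by (2) and run the test. No value of $f_j$ is needed at the other points.

If the oracle is uniform, this produces $H_j$. If the oracle has secret $a$, then on each group $f_j$ equals $\langle a,y_j\rangle$ plus $u$ times fresh random bits. The bit $u$ is common to the group and independent between groups. This is $H_{j+1}$, with $a_j=a$ and with $u$ playing the role of $u_j(i)$. By Claim 11, step 2 changes the acceptance probabilities by only $n^{-\omega(1)}$. □

Take $\lambda$ between $\log^2n$ and $2\log^2n$, and note that noise can always be added to LPN examples. This gives the following.

**Corollary 13** *Suppose polynomial-size circuits have only negligible advantage for $\mathrm{LPN}(k,\log^2k/k)$. Then every polynomial-time learner for width-2 automata needs $\Omega(l^2/\log^2l)$ examples for $\epsilon=\delta=1/8$, whatever the form of its hypothesis.*

Suppose, more strongly, that $\mathrm{LPN}(k,\lambda/k)$ requires time $2^{\Omega(\lambda)}$ for the parameters of Theorem 12 with $\lambda=\Omega(\log^2 k)$. Then for $\log^2 l\le b\le l/\log^4l$, learning from $l^2/b$ examples requires time $2^{\Omega(b)}$. Under this assumption, Theorem 9 is optimal in that range up to a factor $\log l$ in the exponent.

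### 6.3 Proper Learning

A proper learner must output a width-2 automaton that reads $x_1,\dots,x_l$ in order.

**Theorem 14** *It is NP-complete to decide whether a labeled sample is consistent with a width-2 automaton. Hence width-2 automata are not properly learnable in polynomial time under arbitrary distributions, unless NP = RP.*

**Proof:** Membership in NP is clear. Given a CNF formula, create first a stage $z$, then one stage for each literal, and finally a stage $\hat v$ for each variable $v$. Identify a string with its set of 1's. The sample is

$$\emptyset\mapsto0,\qquad\{z\}\mapsto1,\qquad\{z\}\cup K\mapsto0\ \text{ for each clause }K,$$

$$\{z,v,\hat v\}\mapsto0,\qquad\{z,\neg v,\hat v\}\mapsto1\ \text{ for each variable }v.$$

Suppose the formula has a satisfying assignment. Start in state 0, and let every 0-transition be the identity. On a 1, stage $z$ flips the state, a true literal resets it to 0, and a false literal leaves it alone. On a 1, stage $\hat v$ flips the state if $v$ is false and leaves it alone otherwise. This automaton is consistent with the sample.

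Conversely, take a consistent automaton. The strings $\emptyset$ and $\{z\}$ agree after their first letter and have different labels. So their paths occupy different states after every stage. Name these states 0 and 1 respectively. Then all 0-transitions after the first stage are identities, and the output is the final state.

Call a literal true if its 1-transition takes state 1 to state 0. The two examples for $v$ must enter stage $\hat v$ in different states, so exactly one of $v$ and $\neg v$ is true. The example for a clause with no true literal would end in state 1. So every clause has a true literal, and the formula is satisfied.

The statement about learning follows as in [23]. Run the learner on the uniform distribution over the sample, with $\epsilon$ smaller than the weight of one example, and check its output. □

### 6.4 Open Questions

Several questions remain. Lemma 4 has the right order for $w=2$ and $w=3$. Is its exponent optimal for larger $w$, and must it tend to 1? Can unrestricted width-3 automata be learned in time $2^{o(l)}$? Can any polynomial-time algorithm learn width-2 automata from $o(l^2)$ examples?
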